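# Partial realization of linear switched systems from a linear number of compressed Markov parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial-realization theorem of Petreczky and van Schuppen recovers a linear switched system of dimension at most $n$ from a Hankel matrix of size exponential in $n$. We replace this matrix by one explicit sequence of linear combinations of Markov parameters. Consider a finite family of input-output maps with at least two modes, and let $\nu$ be the number of entries in the matrices and initial states of an $n$-dimensional realization. If the family is realizable in dimension at most $n$, the first $30\nu$ terms of the sequence determine a minimal realization. Given $n$ and the exact values of these terms, a deterministic algorithm computes it in polynomially many arithmetic operations. At least $\nu/2$ linear combinations are necessary, even if they are chosen adaptively. Our combinations involve Markov parameters of order up to $30\nu$. A second algorithm uses $O((N+1)\nu)$ combinations of parameters of order at most $N$, and computes a minimal $N$-partial realization whenever one of dimension at most $n$ exists.

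## 1 Introduction

**The main objective of the paper**

Petreczky and van Schuppen [1] showed that a linear switched system (LSS) of dimension at most $n$ can be computed from its Markov parameters of order at most $2n-1$. With $D\ge2$ modes there are more than $D^{2n-1}$ such parameters. The system itself is described by only
$$\nu(n)=Dn(n+m+p)+n|\Phi|$$
numbers, where $m$ and $p$ count the inputs and outputs and $\Phi$ is the finite family of maps to be realized. Our objective is a partial-realization theorem whose data have size proportional to $\nu(n)$.

**Contribution of the paper**

All results concern finite families, $D\ge2$, exact data and a given dimension bound $n$. Running times count arithmetic operations and zero tests.

- **Partial-realization theorem and algorithm.** We define scalar *compressed Markov parameters* $\gamma_1,\gamma_2,\dots$. From at most $30\nu(n)$ of them, a polynomial-time algorithm decides whether they are matched by an LSS of dimension at most $n$. If so, it returns the minimal one, which is unique up to isomorphism. This is a complete realization whenever $\Phi$ is realizable in dimension at most $n$ (Theorem 1).
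- **Markov parameters of bounded order.** If an $N$-partial realization of dimension at most $n$ exists, a minimal one can be computed in polynomial time from $O((N+1)\nu(n))$ fixed combinations of the parameters of order at most $N$ (Theorem 2). This covers the realizations constructed in [1].
- **Optimality.** The count in Theorem 1 is optimal up to an absolute constant. Combinations that do not mix different orders cannot attain it as $n$ grows (Theorem 3).

**Formal power series approach**

We encode the Markov parameters in a power series in one variable. This series is the output of a Fuchsian differential system on two copies of the state space. The doubling makes every residue nilpotent, and nilpotency makes the encoding injective. Decoding has two stages. We first find a scalar differential equation of low degree, not necessarily of minimal order. We then extract the system matrices from it by an invariant-subspace iteration.

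**Related work**

Moment matching for LSSs [2] and the learning algorithm of Beimel et al. [3] avoid the full Hankel matrix, but they use a state-space model or equivalence queries. Sontag [4] proved that $2r+1$ generic experiments distinguish the behaviours of an analytic model with $r$ parameters. That theorem gives neither explicit experiments nor an efficient decoder.

The closest work is on noncommutative identity testing. After the quasipolynomial construction of Forbes and Shpilka [5], the preprint [6] gave an explicit zero test of size $O(Dn^2)$ for *acyclic* representations; see also [7]. It combines iterated integrals [8, 9] with Moura's multiplicity estimate [10], and we take this strategy from it. Lu [11] reconstructs acyclic branching programs from polynomially many fixed matrix evaluations, by recovering a Hankel table and its one-letter extensions. He also obtains a zero test for rational series of bounded dimension.

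Polynomial bounds are therefore not the novelty here. To our knowledge, what is new is efficient recovery of *arbitrary* representations from a number of explicit scalar data that is *linear in the number of parameters*. The encoding of [6] is not injective on arbitrary representations (Section 3).

We use several other known ideas. Lemma 1 is a form of the degree argument for invariant subbundles of Fuchsian systems [12]. Lemma 3 combines the Wronskian method of [6, 10] with trading order for degree, as in [13]; see [14] for related degree bounds. The subspace iteration is modelled on that of geometric control [15]. Lemma 6 is a greedy construction in the style of [16, 17], and we use it only as a tool.

**Outline of the paper**

Sections 2 and 3 describe the problem informally and give examples. Section 4 recalls the realization theory that we need. Section 5 states the results and Section 6 proves them. Section 7 discusses their scope. The auxiliary lemmas are proved in Appendix A.

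## 2 Informal problem formulation

A scalar linear system of dimension $n$ has $2n$ free parameters and is determined by its first $2n$ Markov parameters. For LSSs no choice of individual Markov parameters has a comparable property, because an $n$-dimensional system may have a single nonzero parameter, indexed by any word of length $n-1$.

We therefore allow each datum to be a linear combination of Markov parameters. The problem is to fix a sequence of such combinations, without knowing the system or its dimension, so that:

1. an initial segment of length $O(\nu(n))$ is matched by at most one behaviour of dimension at most $n$;
2. a minimal system with that behaviour can be computed efficiently.

## 3 Numerical example

Let $D=2$, $m=p=|\Phi|=1$ and $n=20$. The Markov parameters of order at most $39$ used in [1] have $6(2^{40}-1)\approx6.6\cdot10^{12}$ entries. Theorem 1 uses $13\,713$ numbers. By Theorem 3, every method needs at least $500$.

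The next example shows why we double the state. The encoding of [6] sends a representation $(A_1,A_2,B,C)$ to $Cz(t)$, where
$$z'=\Big(\frac{A_1}{t+1}+\frac{A_2}{t+2}\Big)z,\qquad z(0)=B.$$
Take $A_1=\operatorname{diag}(1,0,0)$, $A_2=\operatorname{diag}(0,1,0)$, $B=(1,1,1)^T$ and $C=(1,-2,1)$. Then $z=(1+t,\,1+t/2,\,1)^T$, so $Cz=0$, although $CA_1B=1$. No number of Taylor coefficients distinguishes this representation from zero.

## 4 Linear switched systems and their realization theory

An LSS $\Sigma$ of dimension $n$, with modes $Q=\{1,\dots,D\}$ and $D\geq2$, has the form
$$\dot x=A_{q(t)}x+B_{q(t)}u,\qquad y=C_{q(t)}x,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We allow dimension zero.

Throughout, $\Phi$ is a finite nonempty indexed family of input-output maps with a generalized kernel representation in the sense of [1, §5.4]. This assumption makes its Markov parameters well defined; they are mixed derivatives of the outputs with respect to the switching times. A *realization* is a pair $(\Sigma,\mu)$, where $\mu$ assigns an initial state to each member of $\Phi$. It is a realization *of $\Phi$* if these states generate the corresponding maps.

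Put
$$J=\Phi\sqcup(Q\times\{1,\dots,m\}),\qquad a=|J|,\qquad b=Dp,\qquad I=\{1,\dots,b\}.$$
Then $\nu(n)=Dn^2+n(a+b)$. As in [1, §7.1], the Markov parameters form a family $\Psi_\Phi=\{S_j\}_{j\in J}$ of formal power series $S_j:Q^*\to\mathbb R^b$. The *order* of $S_j(w)$ is the length $|w|$.

We identify $(\Sigma,\mu)$ with its *representation* $(\{A_q\},\{B_j\},C)$. The vectors $B_j$ are the states $\mu(f)$ and the columns of the input matrices. The matrix $C$ stacks the output matrices, and from now on $C_i$ denotes its $i$th row. For $w=q_1\cdots q_k$ write $A_w=A_{q_k}\cdots A_{q_1}$, and use the same convention for other families of matrices.

We use three facts from [1].

**(F1)** A pair $(\Sigma,\mu)$ realizes $\Phi$ if and only if $S_j(w)=CA_wB_j$ for all $j$ and $w$. It is called an *$N$-partial realization* if this holds for $|w|\le N$.

**(F2)** A representation is minimal for the family it generates if and only if it is semi-reachable (the $A_wB_j$ span the state space) and observable ($\bigcap_w\ker CA_w=0$). Minimal representations of the same family are isomorphic.

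Restricting to this span and factoring out this intersection minimizes a representation in polynomial time [18].

**(F3)** [1, Theorems 3–5] Let $H_{\Phi,L,M}$ be the Hankel matrix with entries $(S_j(wv))_i$, where $|v|\le L$ and $|w|\le M$. Suppose that $N>0$ and
$$\operatorname{rank}H_{\Phi,N,N}=\operatorname{rank}H_{\Phi,N+1,N}=\operatorname{rank}H_{\Phi,N,N+1}.\tag{1}$$
Then the minimal $(2N+1)$-partial realization is unique up to isomorphism, has dimension equal to this rank, and is computable from $H_{\Phi,N,N+1}$. If $\Phi$ is realizable in dimension at most $N+1$, then (1) holds and this realization is a minimal realization of $\Phi$.

## 5 Main results of the paper

### 5.1 Compressed Markov parameters

Introduce a new symbol $\diamond$ and the alphabet $X=X_0\sqcup X_1$, where
$$X_0=J\sqcup\{\diamond\},\qquad X_1=Q\sqcup I.$$
Let $s=|X|$, and number the letters by a fixed bijection $\lambda:X\to\{1,\dots,s\}$. For $\sigma\in X$ and $u\in X^*$ define formal power series by
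$$\omega_\sigma=\frac1{1-\lambda_\sigma^2t^2},\qquad h_\epsilon=1,\qquad h_{u\sigma}=\int_0^t\omega_\sigma h_u .$$
The series $h_u$ starts with $t^{|u|}/|u|!$, and all its exponents have the parity of $|u|$. For $w=q_1\cdots q_k\in Q^*$ put $\hat w=q_1\diamond q_2\diamond\cdots q_k\diamond$.

**Definition 1.** The *compressed Markov parameters* $\gamma_k(\Psi)$ of a family $\Psi=\{S_j\}_{j\in J}$ are defined by
$$y_\Psi(t)=\sum_{j\in J}\sum_{w\in Q^*}\sum_{i\in I}(S_j(w))_i\,h_{j\hat wi}(t)=\sum_{k\ge1}\gamma_k(\Psi)\,t^{2k}.$$
A realization is *$K$-matching* for $\Phi$ if the family that it generates has the same $\gamma_1,\dots,\gamma_K$ as $\Psi_\Phi$.

Thus $\gamma_k$ is a fixed rational combination of entries of Markov parameters of order less than $k$. For example,
$$\gamma_1=\tfrac12\sum_{j,i}(S_j(\epsilon))_i,\qquad 
\gamma_2=\sum_{j,i}\Big(\tfrac{\lambda_j^2}{12}+\tfrac{\lambda_i^2}4\Big)(S_j(\epsilon))_i+\tfrac1{24}\sum_{j,q,i}(S_j(q))_i .$$

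For $n\ge1$ set
$$M=2n+2,\qquad \kappa=2\big((D+1)n+a+b\big),\qquad K(n)=\tfrac12M(5\kappa+3).\tag{2}$$
Since $M\le4n$ and $5\kappa+3\le15(Dn+a+b)$, we have $K(n)\le30\nu(n)$.

### 5.2 Solution of the partial-realization problem

**Theorem 1 (Partial realization from compressed parameters).** Let $n\ge1$ and $K=K(n)\le30\nu(n)$. Apply Algorithm 1 below to $n$ and the exact values $\gamma_1(\Psi_\Phi),\dots,\gamma_K(\Psi_\Phi)$.

1. **Existence and computability.** The algorithm returns a $K$-matching realization of dimension at most $n$ if one exists, and fails otherwise. It uses a number of arithmetic operations and zero tests polynomial in $\nu(n)$.
2. **Minimality and uniqueness.** Suppose that such a realization exists. Then all $K$-matching realizations of dimension at most $n$ generate the same input-output maps. Those of least dimension are semi-reachable, observable and mutually isomorphic, and the algorithm returns one of them.
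3. **Complete realization.** If $\Phi$ is realizable in dimension at most $n$, the algorithm returns a minimal realization of $\Phi$.

The next theorem uses only the Markov parameters that appear in [1]. Let $\Psi^{[l]}$ be the family that agrees with $\Psi$ on words of length $l$ and vanishes on all other words.

**Theorem 2 (Bounded order).** Suppose that $\Phi$ has an $N$-partial realization of dimension at most $n$, where $n\geq1$. A minimal $N$-partial realization can be computed from $n$, $N$ and the exact values
$$\gamma_k(\Psi_\Phi^{[l]}),\qquad 0\le l\le N,\quad 1\le k\le K(2n).$$
There are at most $120(N+1)\nu(n)$ of these values, and the number of operations is polynomial in $N$ and $\nu(n)$.

In particular, suppose that (1) holds with rank at most $n$. Apply Theorem 2 with $2N+1$ in place of $N$. By (F3), it produces the realization of [1], up to isomorphism, from at most $240(N+1)\nu(n)$ fixed combinations of the entries of $H_{\Phi,N,N+1}$.

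**Theorem 3 (Lower bounds).** Consider a deterministic procedure that evaluates finite linear combinations of entries of Markov parameters, possibly adaptively. Suppose that it finds a realization of every $\Phi$, with the given $D,m,p,|\Phi|$, that is realizable in dimension at most $n$. In the worst case it makes at least:

1. $\nu(n)-n^2\ge\nu(n)/2$ evaluations;
2. $Dn^3/512$ evaluations, if $n\ge8$ and each combination involves a single order;
3. $abD^{n-1}$ evaluations, if each combination is a single entry.

### 5.3 The partial-realization algorithm

A *square-zero system* consists of real square matrices $G_\sigma$, $\sigma\in X$, with $G_\sigma^2=0$, together with a row $c$ and a column $z_0$. Its *output* is $cz$, where
$$z'=\Omega z,\qquad z(0)=z_0,\qquad \Omega=\sum_{\sigma\in X}\omega_\sigma G_\sigma .$$
Equivalently,
$$z=\sum_{u\in X^*}h_uG_uz_0.\tag{3}$$
Its *dimension* is the size of the matrices, and its *weight* is $2\sum_\sigma\operatorname{rank}G_\sigma$.

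Let $\mathcal D_{r,d}$ be the space of operators $\sum_{k=0}^r\ell_k(t)\,\partial^k$ with $\ell_k\in\mathbb R[t]$ of degree at most $d$, where $\partial=d/dt$.

For such an operator $L$ of exact order $r\ge1$, let $F$ be its companion matrix. Thus the solutions of $\varphi'=F\varphi$ are the columns $(f,f',\dots,f^{(r-1)})^T$ with $Lf=0$. On $\mathbb R(t)^r$ define
$$\delta\varphi=F\varphi-\varphi'.$$
Put $g=\prod_\sigma(1-\lambda_\sigma^2t^2)$. Let $\mathcal E$ be the real vector space of columns $(\varphi_0,\dots,\varphi_{r-1})^T$ such that each $g^k\varphi_k$ is a polynomial of degree at most $2sk$. In particular, $\varphi_0$ is constant.

**Algorithm 1.** The input is $n,\gamma_1,\dots,\gamma_K$, with $M,\kappa,K$ as in (2). Put $\bar y=\sum_{k=1}^K\gamma_kt^{2k}$.

1. If $\bar y=0$, return the realization of dimension zero.
2. Find a nonzero $L\in\mathcal D_{2M,2\kappa}$ with $L\bar y\equiv0\pmod{t^{M(5\kappa+1)}}$. Fail if there is none, or if the chosen $L$ has order zero.
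3. Start with $U_0=U_1=\mathcal E$. For $\eta=0,1$, repeat the following replacement until neither space changes:
$$U_\eta\leftarrow\Big\{\varphi\in U_\eta:\ \delta\varphi\in\sum_{\sigma\in X_\eta}\omega_\sigma U_{1-\eta}\Big\}.$$
4. On $U=U_0+U_1$, define $\bar c\varphi=\varphi_0$ and the linear maps $\bar G_\sigma:U\to U$ determined by
$$\delta\varphi=\sum_{\sigma\in X}\omega_\sigma\bar G_\sigma\varphi.\tag{4}$$
5. Find $\bar z_0\in U$ such that the output of $(\{\bar G_\sigma\},\bar c,\bar z_0)$ equals $\bar y$ modulo $t^{2K}$. Fail if there is none.
6. Minimize the representation
$$\bar A_q=\bar G_\diamond\bar G_q,\qquad \bar B_j=\bar G_j\bar z_0,\qquad \bar C_i=\bar c\,\bar G_i .$$
Return the result if it has dimension at most $n$ and reproduces $\gamma_1,\dots,\gamma_K$. Otherwise fail.

## 6 Proof of the partial-realization theorems

### 6.1 Auxiliary definitions and results

**Construction 1 (Lift of a representation).** Given a representation of $\Psi$ of dimension $n$, let $Z_0=\mathbb R\times\mathbb R^n\times\mathbb R$ and $Z_1=\mathbb R^n$. On the vectors $\zeta=(\theta,v,y;x)$ of $Z_0\oplus Z_1$ define
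$$G_j\zeta=(0,0,0;\theta B_j),\qquad G_\diamond\zeta=(0,0,0;v),$$
$$G_q\zeta=(0,A_qx,0;0),\qquad G_i\zeta=(0,0,C_ix;0).$$
Put $z_0=(1,0,0;0)$ and $c\zeta=y$.

For $\sigma\in X_\eta$, the map $G_\sigma$ sends $Z_\eta$ into $Z_{1-\eta}$ and vanishes on $Z_{1-\eta}$. Hence this is a square-zero system, of dimension $M$ and weight at most $\kappa$. Moreover,
$$cG_{j\hat wi}z_0=C_iA_wB_j,\tag{5}$$
and $cG_uz_0=0$ for all other words $u$. By (3), its output is $y_\Psi$. Solving $z'=\Omega z$ term by term therefore computes the first $K$ compressed parameters of a given representation in polynomial time.

For a square-zero system and a row $\xi$ of rational functions, put
$$\nabla\xi=\xi'+\xi\Omega,\qquad\text{so that}\qquad(\xi z)'=(\nabla\xi)z .$$
Write $\operatorname{ord}$ for the order of vanishing at $t=0$.

**Lemma 1 (Invariant subspaces are constant).** Let $W$ be an $\mathbb R(t)$-space of rows with $\nabla W\subseteq W$. Then $W$ is spanned by its real subspace $W_0$ of constant rows, and $W_0G_\sigma\subseteq W_0$ for all $\sigma$.

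**Lemma 2 (Injectivity).** If a rational row $\xi$ satisfies $\xi z=0$, then $\xi G_uz_0=0$ for every $u\in X^*$.

**Lemma 3 (Multiplicity and annihilators).** Let $M\geq1$ and $\kappa\geq0$ be arbitrary integers. Let $y$ be the output of a square-zero system of dimension at most $M$ and weight at most $\kappa$.

- (a) If $L\in\mathcal D_{r,d}$ and $Ly\ne0$, then $\operatorname{ord}Ly<M(d+1)+(r+M)\kappa$.
- (b) Some nonzero $L\in\mathcal D_{2M,2\kappa}$ satisfies $Ly=0$.

**Lemma 4 (From an operator to a system).** Let $L\in\mathcal D_{r,d}$ have exact order $r\ge1$, and let $U$ be obtained from it by steps 3 and 4.

- (a) We have $\dim U\le r$. Equation (4) determines unique linear maps $\bar G_\sigma$, and $\bar G_\sigma^2=0$.
- (b) We have $2\sum_\sigma\operatorname{rank}\bar G_\sigma\le d$.
- (c) If $\Psi$ has a representation and $Ly_\Psi=0$, then $y_\Psi$ is the output of $(\{\bar G_\sigma\},\bar c,z_*)$ for some $z_*\in U$.

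The last two lemmas are needed only for Theorem 2.

**Lemma 5.** If $\Psi$ has a representation of dimension $n$ and vanishes on words shorter than $l$, then $\Psi^{[l]}$ has a representation of dimension at most $n$.

**Lemma 6.** Given $l$ and a representation of $\Psi$, one can compute a minimal $l$-partial representation of $\Psi$ in time polynomial in $l$ and the size of the input.

### 6.2 Proofs of the main results

**Proof of Theorem 1.** Suppose that a $K$-matching realization of dimension at most $n$ exists. Let $\Psi$ be the family generated by any such realization, and put $y=y_\Psi$. We show that the algorithm returns a minimal representation of $\Psi$.

By Construction 1, $y$ is the output of a square-zero system of dimension at most $M$ and weight at most $\kappa$. Also, $y\equiv\bar y\pmod{t^{2K}}$.

*Step 1.* If $\bar y=0$, then $\operatorname{ord}y\ge2K\ge M(1+\kappa)$. Lemma 3(a) with $L=1$ gives $y=0$. Lemma 2 and (5) then give $\Psi=0$, so the answer is correct. From now on assume $\bar y\ne0$.

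*Step 2.* For every $L\in\mathcal D_{2M,2\kappa}$, the series $Ly$ and $L\bar y$ agree modulo $t^{2K-2M}=t^{M(5\kappa+1)}$. By Lemma 3(b), step 2 therefore has a solution. Every solution satisfies
$$\operatorname{ord}Ly\ge M(5\kappa+1)=M(2\kappa+1)+3M\kappa .$$
Hence $Ly=0$ by Lemma 3(a). Since $y\neq0$, the order of $L$ is positive.

*Steps 3–5.* By Lemma 4, these steps produce square-zero matrices of size at most $2M$ and weight at most $2\kappa$. Some initial state $z_*$ gives the output $y$, so step 5 has a solution.

Let $\bar z_0$ be any solution. The output from $\bar z_0-z_*$ vanishes to order at least $2K\ge2M(1+2\kappa)$. It is zero by Lemma 3(a), applied with $2M$, $2\kappa$ and the operator $1$. Thus the output from $\bar z_0$ is exactly $y$.

*Step 6.* Apply Lemma 2 to the direct sum of this system and the lift, with the row $(\bar c,-c)$. It gives $\bar c\,\bar G_u\bar z_0=cG_uz_0$ for all $u$. Taking $u=j\hat wi$ and using (5), we obtain
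$$\bar C_i\bar A_w\bar B_j=(S_j(w))_i .$$
So step 6 produces a minimal representation of $\Psi$, and this representation passes the final test.

Conversely, whatever the algorithm returns is $K$-matching and has dimension at most $n$, by steps 1 and 6. It therefore fails when no such realization exists.

We now count operations. The numbers $M,\kappa,s,K$ are $O(\nu(n))$, and $\dim\mathcal E\le r(2sr+1)$ with $r\le2M$. Step 3 stops after at most $2\dim\mathcal E+1$ rounds. After multiplication by $\ell_rg^{r}$, each round is a real linear system of polynomial size, and so is step 4. Steps 2 and 5 are also linear systems of polynomial size. Step 6 takes polynomial time by (F2) and Construction 1. This proves Part 1.

Fix the choices made in solving the linear systems. The returned representation then depends only on the data, and it represents the family $\Psi$ of *every* $K$-matching realization of dimension at most $n$. All these families therefore coincide. The $K$-matching realizations of least dimension are the minimal representations of this common family, so (F1) and (F2) give Part 2.

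Part 3 is the case $\Psi=\Psi_\Phi$. ∎

**Proof of Theorem 2.** Let $\Psi^\circ$ be generated by an $N$-partial realization of dimension at most $n$. We construct minimal $l$-partial representations $R_l$ of $\Psi_\Phi$ for $l=0,\dots,N$, starting from $R_{-1}=0$. Each has dimension at most $n$.

Let $\Psi'$ be generated by $R_{l-1}$. The family $\Delta=\Psi^\circ-\Psi'$ has a representation of dimension at most $2n$, and it vanishes on words shorter than $l$. By Lemma 5, $\Delta^{[l]}$ also has a representation of dimension at most $2n$. Its compressed parameters are
$$\gamma_k(\Delta^{[l]})=\gamma_k(\Psi_\Phi^{[l]})-\gamma_k(\Psi'^{[l]}).$$
The first term is given. The second is computable, because $l+1$ copies of $R_{l-1}$, with each $A_q$ moving to the next copy, represent $\Psi'^{[l]}$.

Algorithm 1 with the bound $2n$ therefore returns a representation of $\Delta^{[l]}$. Its direct sum with $R_{l-1}$ is an $l$-partial representation of $\Psi_\Phi$ of dimension at most $3n$. Lemma 6 reduces it to $R_l$. Finally, $K(2n)\le30\nu(2n)\le120\nu(n)$. ∎

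**Proof of Theorem 3.** *Part 1.* Fix $j_0\in J$. Consider the $n$-dimensional representations with $B_{j_0}=e_1$ and $A_1e_k=e_{k+1}$ for $k<n$. They form an affine space of dimension $\nu(n)-n^2$, and all are semi-reachable. The observable ones form an open subset, which contains those with $C_1=e_n^T$.

Distinct points of this subset generate distinct families. Indeed, by (F2) equal families would give an isomorphism, and this isomorphism would fix $e_1,\dots,e_n$.

An adversary maintains a connected submanifold of this subset on which all answers so far are constant. Each new evaluation is a polynomial function on it. If its differential vanishes identically, the function is constant. Otherwise the adversary passes to a connected piece of a level set near a regular point, which lowers the dimension by one. After fewer than $\nu(n)-n^2$ evaluations, two different families remain consistent with all answers.

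*Part 2.* Choose $k$ with $n/16<2^k\le n/8$. For $0\le e\le n/2$, consider the families that have one fixed scalar component supported on the words
$$1^e\,u\,q\,v,\qquad u,v\in\{1,2\}^k,\quad q\in Q,$$
and all other components zero. They form a linear space of dimension $D4^k>Dn^2/256$.

Each has a representation with one state for every prefix of a word $1^eu$ and one state for every suffix of a word $v$. The coefficients are placed on the transitions labelled $q$ between these two groups of states. The dimension is at most $e+2^{k+2}\le n$.

Run the procedure on the zero family. Unless it makes at least $D4^k$ evaluations of order $e+2k+1$, some nonzero family in this space gives the same answers. There are more than $n/2$ values of $e$, and they give different orders.

*Part 3.* A family with a single nonzero entry, of order $n-1$, has a representation of dimension $n$. On the zero family, the procedure must read all $abD^{n-1}$ such entries. ∎

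## 7 Discussion and conclusions

For finite families and exact data, partial realization of LSSs needs $\Theta(\nu(n))$ linear measurements, and explicit measurements with a polynomial-time decoder attain this bound. The proofs use only representations, so they apply equally to real weighted automata with several initial and final vectors.

**The data.** The compressed parameters are linear combinations of Markov parameters, not samples of one switched trajectory. They can be computed quickly from any state-space model, but forming them from a table of Markov parameters takes exponential time. Theorem 1 also involves higher orders than [1]. Theorem 2 keeps the orders of [1], at the cost of a factor $O(N+1)$ in the number of data. We do not know whether both advantages can be combined with efficient decoding.

**The computation.** We have bounded the number of arithmetic operations. We make no claim about bit complexity or sensitivity to noise.

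## Appendix A Proof of the auxiliary results

The functions $\omega_\sigma$ are linearly independent over $\mathbb R$. The matrix $\Omega$ is $O(t^{-2})$ at infinity. Its poles are simple and lie among the points $\pm1/\lambda_\sigma$, where its residue is a nonzero multiple of $G_\sigma$.

We use three classical results.

- **Wronskian criterion.** Linearly independent real formal power series have a nonzero Wronskian.
- **Perron's theorem** (see [19]). Suppose that an operator of order $r$ has coefficients holomorphic at $\alpha$, and that its leading coefficient vanishes there to order $k$. Then it has at least $r-k$ independent solutions holomorphic at $\alpha$.
- **Local monodromy** [20, Ch. 4, Theorem 4.1]. Suppose that $\Omega$ has a simple pole with residue $G$, and that no two eigenvalues of $G$ differ by a nonzero integer. Then the monodromy of $z'=\Omega z$ around this pole is conjugate to $\exp(2\pi\sqrt{-1}\,G)$.

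**Proof of Lemma 1.** Assume $W\neq0$, and let $\pi$ be the exterior product of a basis of $W$. Rescale $\pi$ so that its coordinates are polynomials without a common complex zero. Since $\nabla W\subseteq W$, there is $\beta\in\mathbb R(t)$ with
$$\pi'+\pi\,\Omega^\wedge=\beta\pi,\qquad \Omega^\wedge=\sum_\sigma\omega_\sigma G_\sigma^\wedge.\tag{6}$$
Here $G_\sigma^\wedge$ is the action of $G_\sigma$ on the exterior power as a derivation. It is nilpotent, because its eigenvalues are sums of eigenvalues of $G_\sigma$.

Let $\alpha\in\mathbb C$. Since $\pi(\alpha)\ne0$, equation (6) shows that $\beta$ has at most a simple pole at $\alpha$, and that
$$\pi(\alpha)\operatorname{Res}_\alpha\Omega^\wedge=(\operatorname{Res}_\alpha\beta)\,\pi(\alpha).$$
Nilpotency forces $\operatorname{Res}_\alpha\beta=0$. Hence $\beta$ is a polynomial.

Let $e$ be the degree of $\pi$. The left side of (6) is $O(t^{e-1})$ at infinity, so $\beta=0$. Then $\pi'=-\pi\Omega^\wedge=O(t^{e-2})$, which forces $e=0$. Therefore $W=\{\xi:\xi\wedge\pi=0\}$ is defined by constant equations, and it is spanned by $W_0$.

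For $\xi\in W_0$ we have $\nabla\xi=\sum_\sigma\omega_\sigma\,\xi G_\sigma\in W$. Apply the constant equations of $W$ and use the independence of the $\omega_\sigma$. This gives $\xi G_\sigma\in W_0$ for every $\sigma$. ∎

**Proof of Lemma 2.** The space $W=\{\xi:\xi z=0\}$ is $\nabla$-invariant. By Lemma 1, every $\xi\in W_0$ satisfies $\xi G_uz=0$ for all $u$. Setting $t=0$ gives $\xi G_uz_0=0$. The claim follows because $W_0$ spans $W$. ∎

**Proof of Lemma 3.** Pad the system with zeros so that its dimension is $M$. Put
$$E_0=\mathbb R[t]^{1\times M},\qquad E_{k+1}=E_k+\nabla E_k .$$
Each $E_k$ is an $\mathbb R[t]$-module, because $f\nabla\xi=\nabla(f\xi)-f'\xi$.

For $\xi\in E_0$, the polar part of $\nabla\xi$ is $\sum_\alpha\xi(\alpha)\operatorname{Res}_\alpha\Omega/(t-\alpha)$. Hence $\dim_{\mathbb R}E_1/E_0\le\kappa$. Moreover, $\nabla$ induces surjections $E_k/E_{k-1}\to E_{k+1}/E_k$. It follows that
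$$\dim_{\mathbb R}E_k/E_0\le k\kappa.\tag{7}$$

For $L\in\mathcal D_{r,d}$ put $\xi_L=\sum_k\ell_k\nabla^kc$, so that $Ly=\xi_Lz$. The operator $\nabla$ does not increase growth at infinity. Thus $\nabla^k\xi_L$ lies in $E_{r+k}$, is regular at zero, and is $O(t^d)$ at infinity.

(b) By (7), the rows in $E_r$ that are $O(t^d)$ form a real space of dimension at most $M(d+1)+r\kappa$. For $r=2M$ and $d=2\kappa$, this is less than $\dim\mathcal D_{r,d}=(2M+1)(2\kappa+1)$. So $\xi_L=0$ for some nonzero $L$.

(a) Let $Y$ be the matrix power series with $Y'=\Omega Y$ and $Y(0)$ equal to the identity. The series $f_1=Ly$ lies in the real span of the entries of $\xi_LY$. Extend it to a basis $f_1,\dots,f_e$ of this span, where $e\le M$, and let $\mathcal W$ be the Wronskian matrix of this basis.

Let $P$ have the rows $\xi_L,\nabla\xi_L,\dots,\nabla^{e-1}\xi_L$. Then $PY=\mathcal WT$ for a constant $e\times M$ matrix $T$ of rank $e$. Hence $P=\mathcal WTY^{-1}$ has a nonzero $e\times e$ minor $\Delta$, and $\det\mathcal W$ divides $\Delta$ in $\mathbb R[[t]]$. The first column of $\mathcal W$ gives
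$$\operatorname{ord}\Delta\ge\operatorname{ord}\det\mathcal W\ge\operatorname{ord}f_1-(e-1).$$

Put $k=r+e-1$. By the Smith normal form, there are a basis $\varepsilon_1,\dots,\varepsilon_M$ of $E_0$ and polynomials $g_1,\dots,g_M$ such that the rows $\varepsilon_l/g_l$ form a basis of $E_k$. By (7), $\sum_l\deg g_l\le k\kappa$.

The rows of $P$ lie in $E_k$, so $g_1\cdots g_M\Delta$ is a polynomial by the Cauchy–Binet formula. Since $\Delta=O(t^{ed})$, its degree is at most $k\kappa+ed$. This also bounds $\operatorname{ord}\Delta$. Consequently
$$\operatorname{ord}f_1\le e-1+ed+(r+e-1)\kappa<M(d+1)+(r+M)\kappa .\qquad∎$$

**Proof of Lemma 4.** Call a pair $(V_0,V_1)$ of subspaces of $\mathcal E$ *admissible* if
$$\delta V_\eta\subseteq\sum_{\sigma\in X_\eta}\omega_\sigma V_{1-\eta},\qquad\eta=0,1 .$$
The pair $(U_0,U_1)$ produced by step 3 is admissible. By induction on the rounds, it contains every admissible pair.

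(a) Choose bases of $U_0$ and $U_1$, and let $\tilde P$ have all these vectors as its columns. For each of them, choose a decomposition of its image under $\delta$ as in the definition of admissibility.

These choices define maps $\tilde G_\sigma$ on the external direct sum $U_0\oplus U_1$. For $\sigma\in X_\eta$, the map $\tilde G_\sigma$ sends the summand $U_\eta$ into $U_{1-\eta}$ and vanishes on $U_{1-\eta}$. So $\tilde G_\sigma^2=0$. With $\tilde\Omega=\sum_\sigma\omega_\sigma\tilde G_\sigma$, we have
$$\tilde P'+\tilde P\tilde\Omega=F\tilde P .$$

The row space of $\tilde P$ is therefore $\nabla$-invariant for this square-zero system. By Lemma 1 it is spanned by constant rows, so the kernel of $\tilde P$ over $\mathbb R(t)$ is spanned by constant columns. Hence the rank of $\tilde P$ over $\mathbb R(t)$ equals $\dim_{\mathbb R}U$. In other words, *a real basis of $U$ is linearly independent over $\mathbb R(t)$.*

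This gives $\dim U\le r$. Together with the independence of the $\omega_\sigma$, it shows that a decomposition $\delta\varphi=\sum_\sigma\omega_\sigma\varphi_\sigma$ with $\varphi_\sigma\in U$ is unique. The maps $\bar G_\sigma$ are thus well defined. They are induced by the $\tilde G_\sigma$ through the surjection $U_0\oplus U_1\to U$, so $\bar G_\sigma^2=0$.

(b) Let the columns of $\bar P$ form a real basis of $U$. Then $\bar P$ has full column rank over $\mathbb R(t)$, its first row is $\bar c$, and
$$\bar P'+\bar P\bar\Omega=F\bar P,\qquad \bar\Omega=\sum_\sigma\omega_\sigma\bar G_\sigma .$$
If $z'=\bar\Omega z$, then $\bar Pz$ solves the companion system. Hence $z\mapsto\bar cz$ embeds the local complex solutions of $z'=\bar\Omega z$ into the $r$-dimensional solution space of $L$. This embedding commutes with analytic continuation.

Fix $\alpha=\pm1/\lambda_\sigma$, and let $k_\alpha$ be the order of vanishing of $\ell_r$ at $\alpha$. Let $\mathcal M$ be the monodromy around $\alpha$ on the solutions of $L$. By Perron's theorem, $\operatorname{rank}(\mathcal M-\mathrm{id})\le k_\alpha$.

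On the embedded subspace, $\mathcal M$ is conjugate to the exponential of a nonzero multiple of $\bar G_\sigma$. Since $\bar G_\sigma^2=0$, the restriction of $\mathcal M-\mathrm{id}$ has the same rank as $\bar G_\sigma$. Thus $\operatorname{rank}\bar G_\sigma\le k_\alpha$. Summing over the $2s$ distinct points $\alpha$ gives
$$2\sum_\sigma\operatorname{rank}\bar G_\sigma\le\deg\ell_r\le d .$$

(c) Take the lift of a representation of $\Psi$, and restrict it to $Z=\operatorname{Span}\{G_uz_0:u\in X^*\}$. Each $G_uz_0$ lies in $Z_0$ or in $Z_1$, so $Z=(Z\cap Z_0)\oplus(Z\cap Z_1)$.

In the restricted system, $\xi_Lz=Ly_\Psi=0$, and Lemma 2 gives $\xi_L=0$. Let $P$ have the rows $c,\nabla c,\dots,\nabla^{r-1}c$. The equation $\xi_L=0$ says that $P'+P\Omega=FP$. Equivalently,
$$\delta(P\zeta)=\sum_\sigma\omega_\sigma PG_\sigma\zeta\qquad\text{for every }\zeta\in Z.\tag{8}$$

The row $g^k\nabla^kc$ is polynomial, and $\nabla^kc$ is bounded at infinity. Hence $P\zeta\in\mathcal E$. By (8), the pair $\big(P(Z\cap Z_0),P(Z\cap Z_1)\big)$ is admissible, so $PZ\subseteq U$.

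Uniqueness in (4) now gives $\bar G_\sigma(P\zeta)=PG_\sigma\zeta$. We also have $\bar c(P\zeta)=c\zeta$. With $z_*=Pz_0$, it follows that $\bar c\,\bar G_uz_*=cG_uz_0$ for all $u$. By (3), the two outputs coincide. ∎

**Proof of Lemma 5.** Let $V_k=\operatorname{Span}\{A_wB_j:|w|\le k,\ j\in J\}$ and $V_{-1}=0$. The space $\bigoplus_{k=0}^lV_k/V_{k-1}$ has dimension at most $n$.

Place the $B_j$ in the first summand. Let each $A_q$ act by the induced map from one summand to the next, and by zero on the last. By hypothesis $C$ vanishes on $V_{l-1}$, so it induces a map on the last summand. Let it be zero on the others. This is a representation of $\Psi^{[l]}$. ∎

**Proof of Lemma 6.** We examine *candidate* pairs $(w,j)$ with $|w|\le l$ in order of increasing length. All pairs $(\epsilon,j)$ are candidates, and $(wq,j)$ is a candidate whenever $(w,j)$ has been retained. We retain $(w,j)$ if the function $v\mapsto S_j(wv)$, on the words with $|v|\le l-|w|$, is not a linear combination of the functions $v\mapsto S_{j'}(w'v)$ of the pairs retained earlier.

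Give each retained pair a basis vector $e_{w,j}$. For a rejected pair, let $e_{w,j}$ be the corresponding combination of earlier basis vectors. Put $e_{w,j}=0$ when $|w|=l+1$. Define $\hat B_j=e_{\epsilon,j}$ and, on the retained pairs,
$$\hat A_qe_{w,j}=e_{wq,j},\qquad \hat Ce_{w,j}=S_j(w).$$

We claim that $\hat C\hat A_ve_{w,j}=S_j(wv)$ for every candidate and every $v$ with $|wv|\le l$. Use induction on $|v|$. For a retained pair, the claim follows from the definition of $\hat C$ if $v=\epsilon$, and otherwise from the induction hypothesis for $(wq,j)$, where $q$ is the first letter of $v$. For a rejected pair it then follows by linearity, because the earlier words are no longer than $w$. Taking $w=\epsilon$ shows that the new representation is $l$-partial.

In any $l$-partial representation, the vectors $A_wB_j$ of the retained pairs are linearly independent. Otherwise one of them would be a combination of earlier ones, and applying $CA_v$ would contradict its retention. This proves minimality, and it bounds the number of retained pairs by the dimension of the input.

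Finally, in the input representation each test asks whether $A_wB_j$ lies in the span of the earlier retained vectors modulo $O_{l-|w|}$, where $O_k=\bigcap_{|v|\le k}\ker CA_v$. These spaces satisfy $O_0=\ker C$ and $O_{k+1}=\ker C\cap\bigcap_qA_q^{-1}O_k$. All tests can therefore be carried out in polynomial time. ∎
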